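\documentclass[11pt, letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\Bin{\operatorname{Bin}}

\begin{document}

\title{Tight Tail Bounds for the Recycling Game,\\ with Exact Exponents for Short and Long Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(P,M)$-recycling game models contention in randomized work stealing. Kuszmaul and Qi used their multiplicative version of Azuma's inequality to show that, against any adaptive player, the total delay is $O(M+P\log\eps^{-1})$ with probability at least $1-\eps$.

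We determine how far this bound can be improved. For $M\ge P\ge2$ and $\eps$ below an absolute constant, the optimal bound is $\Theta(M+k\min\{k,P\})$, where $k=\min\{M,\,L/\ln(e+PL/M)\}$ and $L=\ln\eps^{-1}$. As $P$ and $M/P$ tend to infinity, the worst-case delay per toss tends to $1/\sqrt2$. For every fixed $d>1/\sqrt2$ and $P\to\infty$, we also find the exact exponent of the worst-case probability that the delay reaches $dM$, both when $P\ll M\ll P^2$ and when $M\gg P^2$. All of our lower bounds are attained by the player who tosses every available ball.
\end{abstract}

\section{Introduction}

When idle processors steal work from random victims, several of them may pick the same victim and have to wait in line. Blumofe and Leiserson \cite{BL} introduced the \emph{$(P,M)$-recycling game} to bound this waiting time. There are $P$ bins, initially empty, and a reservoir of $P$ balls. A step has two parts. First, the player takes any number of balls from the reservoir and tosses them into independent, uniformly random bins. Second, each nonempty bin returns one ball to the reservoir. The player may adapt to everything that happened in earlier steps, and play stops once $M$ tosses have been made and the bins have drained. The \emph{delay} of a toss is the number of balls that it finds in its bin. The \emph{total delay} $D$ is the sum of the $M$ delays.

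Kuszmaul and Qi \cite{KQ} found an error in the original analysis of $D$, and replaced that analysis with a short application of the multiplicative Azuma's inequality.

\begin{theorem}[Theorem 9 in \cite{KQ}]\label{thm:kq}
Under every strategy, $D=O(M+P\log\eps^{-1})$ with probability at least $1-\eps$.
\end{theorem}

Their proof yields the explicit bound $3M+2P\ln\eps^{-1}$. The sharper form of their inequality (the remark in Section 2 of \cite{KQ}) gives, for every $d>1$,
\begin{equation}\label{eq:kq}
\Pr[D\ge dM]\le\exp\left(-(d\ln d-d+1)\frac MP\right).
\end{equation}
These bounds use only that each delay lies in $[0,P]$ and has conditional mean at most $1$. They leave open whether an adaptive player can come close to them.

\paragraph{This paper: the optimal bound.}
Call a player \emph{greedy} if in each step it tosses the entire reservoir, or as many balls as it has tosses left. Our first result gives the right order of the total delay for every small failure probability.

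\begin{restatable}{theorem}{QUANT}\label{thm:quant}
Let $M\ge P\ge2$ and $0<\eps\le1/e$. Set
\[
L=\ln\eps^{-1},\qquad k=\min\left\{M,\ \frac{L}{\ln(e+PL/M)}\right\}.
\]
\begin{enumerate}
\item[(a)] For each $\eta>0$, under every strategy, $D\le(1/\sqrt2+\eta)M+O_\eta(k\min\{k,P\})$ with probability at least $1-\eps$.
\item[(b)] If $\eps$ is below an absolute constant, then under the greedy strategy, $D=\Omega(M+k\min\{k,P\})$ with probability greater than $\eps$.
\end{enumerate}
\end{restatable}

In particular, for $M\ge P$, the term $P\log\eps^{-1}$ in Theorem \ref{thm:kq} can be replaced by $\log^2\eps^{-1}$. When $M=P$, for example, Theorem \ref{thm:kq} gives a delay of $O(P)$ only for constant $\eps$. In fact the delay is $O(P)$ precisely as long as $\log\eps^{-1}=O(\sqrt P\log P)$.

The constant $1/\sqrt2$ is also optimal. Here and below, limits are taken along any sequence of pairs $(P,M)$ with $P\to\infty$, and $f\ll g$ means $f/g\to0$.

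\begin{restatable}{theorem}{MEAN}\label{thm:mean}
For all $P$ and $M$, every strategy has $\E[D]\le M/\sqrt2$. If $P\to\infty$ and $M\gg P$, then under the greedy strategy $D/M\to1/\sqrt2$ in probability.
\end{restatable}

\paragraph{Exact exponents.}
We next ask how likely it is that the delay per toss exceeds $1/\sqrt2$. Let $p(d)$ be the supremum of $\Pr[D\ge dM]$ over all strategies. The answer depends on how $M$ compares with $P^2$. In short games, the exponent is of larger order than the $M/P$ in \eqref{eq:kq}.

\begin{restatable}{theorem}{SHORT}\label{thm:short}
Fix $d>1/\sqrt2$. If $P\to\infty$ and $P\ll M\ll P^2$, then
\[
p(d)=\exp\left(-(1+o(1))\sqrt{(2d-\sqrt2)M}\,\ln\frac{P}{\sqrt M}\right),
\]
and the same formula holds for $\Pr[D\ge dM]$ under the greedy strategy.
\end{restatable}

In long games, $M/P$ is the right order, but $d\ln d-d+1$ is not the right rate. Let $\theta_*\approx0.9888$ be the positive solution of $e^\theta-1=(1+1/\sqrt2)\,\theta$, and let $d_*=e^{\theta_*}-1\approx1.688$. Define
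\[
I(d)=\begin{cases}
\theta_*\,(d-1/\sqrt2)&\text{if }1/\sqrt2<d\le d_*,\\
(1+d)\ln(1+d)-d&\text{if }d\ge d_*.
\end{cases}
\]

\begin{restatable}{theorem}{LONG}\label{thm:long}
Fix $d>1/\sqrt2$. For all $P\ge2$ and $M\ge1$,
\[
p(d)\le\exp\left(-\left(I(d)-O_d\left(\frac{\ln P}{P}\right)\right)\frac MP\right).
\]
If $P\to\infty$ and $M\gg P^2$, then $p(d)=\exp(-(I(d)+o(1))M/P)$, and the same formula holds for $\Pr[D\ge dM]$ under the greedy strategy.
\end{restatable}

At $d=2$, for instance, the true rate is about $1.296$, whereas \eqref{eq:kq} gives about $0.386$. The same analysis determines how far the constants in $3M+2P\ln\eps^{-1}$ can be lowered. Note that $1/\theta_*<1.012$.

\begin{restatable}{cor}{CONST}\label{cor:const}
For all $P\ge2$, $M\ge1$ and $\eps\in(0,1)$, under every strategy, with probability at least $1-\eps$,
\[
D\le\left(\frac1{\sqrt2}+O\left(\frac{\ln P}P\right)\right)M+\frac{1}{\theta_*}P\ln\eps^{-1}.
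\]
This becomes false if $1/\theta_*$ is replaced by a smaller positive constant, even if $O(\ln P/P)$ is replaced by any function of $P$ that tends to $0$.
\end{restatable}

\paragraph{Where the exponents come from.}
In both of our lower bounds on $p(d)$, a single bin is responsible for the extra delay. In a short game, that bin collects $\Theta(\sqrt M)$ balls near the end, and they then wait for one another. In a long game, the bin is hit so often that it throttles the whole system. For $d\ge d_*$ this lasts for the entire game, and for $d<d_*$ it lasts for a fraction of the game, which produces the linear part of $I$. The upper bounds show that no adaptive player has a better option.

Our results concern the game itself, and we make no claim about the asymptotic running time of work stealing. For $M=\Theta(P^2)$ we show that $-\ln p(d)=\Theta(P)$, but we do not determine the constant (see Section \ref{sec:why}).

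\subsection{Related Work}

Blumofe and Leiserson \cite{BL} stated the bounds $\E[D]\le M$ and $D=O(M+P\log P+P\log\eps^{-1})$. They also report an unpublished improvement by Plaxton, to $O(M)$ when $\eps^{-1}$ is polynomial in $M$ and $P$. For $M\ge P$, Theorem \ref{thm:quant} identifies the full range of $\eps$ in which $O(M)$ holds. Theorem \ref{thm:kq} and \eqref{eq:kq} are the best previous bounds that we know of for general $\eps$. There are many other tail bounds for sums of bounded adapted variables, from Freedman's inequality \cite{Freedman} to recent sharp forms \cite{Sharp}. Section \ref{sec:why} explains why ranges and conditional means alone cannot give our results.

Until it runs out of tosses, the greedy player follows the \emph{repeated balls-into-bins} process of Becchetti et al.\ \cite{BCNPP}. The same chain describes head-of-line blocking in a saturated switch, where Karol, Hluchyj and Morgan \cite{KHM} computed a limiting throughput of $2-\sqrt2$. That throughput corresponds to a delay of $1/\sqrt2$ per toss. Thus the value in the second half of Theorem \ref{thm:mean} is classical, and the new part is that no adaptive player exceeds it. Cancrini and Posta \cite{CP} rigorously connect the process to the M/D/1 queue. Their long-time result assumes fewer balls than bins, so we give a direct proof of the estimate that we need.

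Quadratic and exponential potentials are standard for balls-into-bins processes, and Los and Sauerwald \cite{LS} use both to study the maximum load of repeated balls-into-bins. Our proof of Theorem \ref{thm:long} adds two such potentials together, with weights chosen so that nothing is lost in the exponent.

The two single-bin mechanisms have precedents in models without an adversary. The area under a busy period of a stable queue has a tail of the form $e^{-\Theta(\sqrt x)}$ \cite{DM}. For zero-range processes on a ring, Chleboun, Grosskinsky and Pizzoferrato \cite{CGP} use macroscopic arguments and simulations to derive rate functions for low currents. These can have a branch caused by condensation at one site, and a linear piece caused by mixing two behaviors in time. Our lower bound for long games has the same structure.

\section{The Delay per Toss}\label{sec:mean}

This section proves the following theorem. Its lemmas are used throughout the paper.

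\MEAN*

\subsection{Setting Up the Game}

Toss $s\in\{1,\dots,M\}$ goes to bin $\omega_s$ and has delay $X_s$. The $\omega_s$ are independent and uniform, whatever the strategy. Let $F_s$ be generated by $\omega_1,\dots,\omega_s$ and the player's own random bits. The loads just before toss $s$ are $F_{s-1}$-measurable.

Let $j_t$ be the number of tosses in step $t$, let $x_i(t)$ be the load of bin $i$ at the end of step $t$, and let $n_t=\sum_ix_i(t)$. Then $n_0=0$ and $n_{t-1}+j_t\le P$. We discard steps with $n_{t-1}=j_t=0$. Every remaining step removes a ball, so the game lasts at most $M$ steps.

Each bin begins and ends empty. For every $a\ge1$, its load therefore moves from $a$ to $a+1$ as often as it moves from $a+1$ to $a$. The former moves are the tosses with delay $a$, and the latter are the steps that end with load $a$. Hence, for every function $f$ with $f(0)=0$,
\begin{equation}\label{eq:levels}
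\sum_sf(X_s)=\sum_t\sum_if(x_i(t)).
\end{equation}
In particular, $D=\sum_tn_t$. We fix the constants
\[
r=\frac1{\sqrt2},\qquad\beta=\frac{1+\sqrt2}2,\qquad\lambda_*=2-\sqrt2=\frac1{1+r}.
\]

\subsection{An Upper Bound for Every Strategy}

Suppose that a step begins with $\nu P$ balls in the bins and makes $\lambda P$ tosses. These tosses have expected total delay at most $(\lambda\nu+\lambda^2/2)P$. The next lemma plays this way of counting delay against the formula $D=\sum_tn_t$.

\begin{lemma}\label{lem:key}
If $\lambda,\nu\ge0$ and $\lambda+\nu\le1$, then $\nu\le r\lambda+\beta\left(\nu-\lambda\nu-\lambda^2/2\right)$.
\end{lemma}

\begin{proof}
The right side minus the left side is affine in $\nu$, so it is enough to check the endpoints. At $\nu=0$ it equals $\lambda(r-\beta\lambda/2)$, which is nonnegative because $\beta/2<r$. At $\nu=1-\lambda$ it equals
\[
(\beta-1)-r\lambda+\frac\beta2\lambda^2=\frac\beta2(\lambda-\lambda_*)^2\ge0.\qedhere
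\]
\end{proof}

For an integer $H\ge1$, define the \emph{capped delay} $D_H=\sum_s\min\{X_s,H\}$. Note that $D_P=D$. We will use the following case of Theorem 10 in \cite{KQ}. If $Z_s\in[0,c]$ is $F_s$-measurable and the means $a_s=\E[Z_s\mid F_{s-1}]$ always sum to at most $\mu$, then for all $\delta>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big[\sum_s(Z_s-a_s)\ge\delta\mu\Big]\le\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).
\end{equation}

\begin{lemma}\label{lem:cap}
Under every strategy, $\E[D_H]\le rM$, and for all $\delta>0$,
\[
\Pr[D_H\ge(r+\beta\delta)M]\le\exp\left(-\frac{\delta^2M}{(2+\delta)H}\right).
\]
\end{lemma}

\begin{proof}
Let $a_s=\E[\min\{X_s,H\}\mid F_{s-1}]$ and $A=\sum_sa_s$. The number $a_s$ is the average of the capped loads just before toss $s$, so $a_s\le1$. Define
\[
\lambda_t=\frac{j_t}P,\qquad\nu_t=\frac1P\sum_i\min\{x_i(t-1),H\}.
\]
Then $\lambda_t+\nu_t\le1$, and $P\sum_t\nu_t=D_H$ by \eqref{eq:levels}.

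One toss raises the sum of the capped loads by at most $1$. The $u$th toss of step $t$ therefore has $a_s\le\nu_t+(u-1)/P$, which gives $A\le P\sum_t(\lambda_t\nu_t+\lambda_t^2/2)$. Summing Lemma \ref{lem:key} over all steps, we find that on every outcome
\[
D_H\le rM+\beta(D_H-A).
\]
Since $\E[D_H-A]=0$, the first claim follows. The second follows from \eqref{eq:azuma} with $c=H$ and $\mu=M$.
\end{proof}

\subsection{A Lower Bound for the Greedy Strategy}

In this subsection the player is greedy. Let $\tau(m)$ be the step in which toss $m$ is made, with $\tau(0)=0$, and write $\tau=\tau(M)$. Observe that $\tau(m)$ is determined by $\omega_1,\dots,\omega_m$.

\begin{lemma}\label{lem:greedy}
Let $y\le P$ be the load of bin $1$ just after the final toss. Then
\[
D\ge\max\{0,\,P(\tau-1)-M\}+\binom y2.
\]
Moreover, if $Y$ of the tosses $m+1,\dots,M$ land in bin $1$, then $y\ge Y-(\tau-\tau(m))$.
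\end{lemma}

\begin{proof}
For $1\le t<\tau$ we have $n_{t-1}=P-j_t$, so these terms of $D$ sum to at least $P(\tau-1)-M$. They are also nonnegative. Bin $1$ contributes $(y-1)+(y-2)+\cdots=\binom y2$ to $\sum_{t\ge\tau}n_t$. For the last claim, note that bin $1$ loses at most $\tau-\tau(m)$ balls between toss $m+1$ and toss $M$.
\end{proof}

Next we show that the player cannot sustain more than about $\lambda_*P$ tosses per step. The reason is that a faster pace would require more than $P$ balls.

\begin{lemma}\label{lem:pace}
Fix $\gamma\in(0,1)$. If $P\to\infty$ and $P\ll m\le M$, then $P\tau(m)\ge(1-\gamma)(1+r)m$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $\mu\in(\lambda_*,1)$ with $1/\mu>(1-\gamma)(1+r)$. Let $\xi_1,\xi_2,\dots$ be independent Poisson variables with mean $\mu$, and set
\[
Q_b=\max_{1\le w\le b}(\xi_1+\dots+\xi_w-w+1).
\]
Reversing time shows that $Q_b$ has the law of the $b$th state of the M/D/1 chain $Z\mapsto\max\{Z-1,0\}+\xi$, started at $0$. By the Pollaczek--Khinchine formula, $\E[Q_b]$ increases to the stationary mean $\mu+\mu^2/(2(1-\mu))$. This exceeds $1$ because $\mu>2-\sqrt2$. Fix $b$ with $\E[Q_b]>1$.

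Cut the tosses into consecutive batches of size $g=\lfloor\mu P\rfloor$. The first $m$ tosses contain $N=\lfloor m/g\rfloor\to\infty$ complete batches. For $b\le u\le N$, let $Y_i(u,w)$ count the tosses into bin $i$ in batches $u-w+1,\dots,u$, and set
\[
S_u=\sum_i\max_{1\le w\le b}\big(Y_i(u,w)-w+1\big).
\]
Call $u$ \emph{good} if $S_u>P$, and \emph{bad} otherwise. The law of $S_u$ does not depend on $u$. The batch counts of a fixed bin converge in law to independent Poisson variables with mean $\mu$, so Fatou's lemma gives $\liminf\E[S_u]/P\ge\E[Q_b]>1$. Also, $S_u$ depends on $bg$ independent tosses, and changing one of them changes $S_u$ by at most $1$. McDiarmid's inequality \cite{McD} gives
\[
\Pr[u\text{ is bad}]\le\exp\left(-\frac{2(\E[S_u]-P)^2}{bg}\right)=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ only $o(N)$ indices are bad.

Write $t_u=\tau(ug)$. We claim that if $u$ is good, then $t_u\ge t_{u-w}+w$ for some $1\le w\le b$. Suppose not. Then for every such $w$, the batches $u-w+1,\dots,u$ are all tossed during steps $t_u-w+1,\dots,t_u$. Just after toss $ug$, bin $i$ therefore holds at least $Y_i(u,w)-(w-1)$ balls. This is true for all $i$ and $w$, so the bins hold at least $S_u>P$ balls, which is impossible.

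Let $B_u$ be the number of bad indices up to $u$. Induction now gives $t_u\ge u-b-B_u$. Indeed, this is trivial for $u\le b$, it follows from $t_u\ge t_{u-1}$ if $u$ is bad, and it follows from the claim if $u$ is good. Thus $\tau(m)\ge t_N\ge(1-o(1))m/(\mu P)$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Lemma \ref{lem:cap} with $H=P$ gives $\E[D]\le rM$. When $M\gg P$, it also gives $D\le(r+o(1))M$ with probability $1-o(1)$. For the greedy player, Lemmas \ref{lem:greedy} and \ref{lem:pace} give $D\ge(1+r-o(1))M-P-M=(r-o(1))M$ with probability $1-o(1)$.
\end{proof}

\section{Tight Bounds for Small Failure Probabilities}\label{sec:quant}

We now turn to the bound that replaces Theorem \ref{thm:kq}.

\QUANT*

Lemma \ref{lem:cap} becomes stronger as the cap $H$ decreases. To take advantage of this, we need to control the delay above the cap.

\begin{lemma}\label{lem:excess}
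Let $H\ge\ln P$ be a positive integer with $q:=HP/M\ge e^2$. Under every strategy, for all $z>0$,
\[
\Pr[D-D_H\ge z^2/2]\le e\,q^{-z}.
\]
\end{lemma}

\begin{proof}
Let $Y_i$ be the total number of tosses into bin $i$, and let $K=\sum_i\max\{Y_i-H,0\}$. The $u$th toss into a bin has delay at most $u-1$. Hence
\[
D-D_H\le\sum_i\binom{\max\{Y_i-H,0\}}2\le\frac{K^2}2.
\]
For a set $S$ of bins, $Y_S=\sum_{i\in S}Y_i$ has law $\Bin(M,|S|/P)$, so $\E[q^{Y_S}]\le e^{q|S|M/P}=e^{H|S|}$. Since $K=\max_S(Y_S-H|S|)$,
\[
\E[q^K]\le\sum_S(e/q)^{H|S|}=\big(1+(e/q)^H\big)^P\le(1+1/P)^P\le e.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}(a)]
Write $\rho=PL/M$ and $\ell=\ln(e+\rho)\ge1$. If $k=M$, the trivial bound $D\le M\min\{M,P\}$ suffices. So assume that $k=L/\ell$, which gives $kP/M=\rho/\ell$. Since $\ell\le e^{\ell/2}$,
\begin{equation}\label{eq:ell}
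1+\frac{kP}M\ge\frac{1+\rho}\ell\ge\frac{e^{\ell-1}}\ell\ge e^{\ell/2-1}.
\end{equation}
Apply Lemma \ref{lem:cap} with $\delta=\eta/\beta+2(1+2\beta/\eta)HL/M$. Then $\delta/(2+\delta)\ge1/(1+2\beta/\eta)$, so there is a constant $C_\eta$ such that for every $H$,
\begin{equation}\label{eq:capL}
\Pr[D_H\ge(r+\eta)M+C_\eta HL]\le e^{-2L}.
\end{equation}
Fix $c\in(0,1]$ with $16cC_\eta\le\eta$.

\medskip\noindent\textbf{The case $k\ge cP$.}
Here it suffices to prove the bound $(r+\eta)M+O_\eta(kP)$. If $kP\le M$, then \eqref{eq:ell} gives $\ell<4$, so $L<4k$ and we may use \eqref{eq:capL} with $H=P$. If $kP>M$, set $d=16kP/M=16\rho/\ell$. By \eqref{eq:ell}, $d\ge8e^{\ell/2-1}\ge e^{1+\ell/2}$, so $d\ln d-d+1\ge d\ell/2=8\rho$. Now \eqref{eq:kq} gives $\Pr[D\ge16kP]\le e^{-8L}$.

\medskip\noindent\textbf{The case $k<cP$.}
Take $H=\lceil e^2M/P+k/\ell+\ln P\rceil$, so that
\[
HL\le e^2ML/P+k^2+(1+\ln P)L.
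\]
We bound the first and last terms. If $\rho\le1$, then $\ell\le2$ and $ML/P=Mk\ell/P\le2cM$. If $\rho>1$, then $ML/P=k^2\ell^2/\rho\le k^2(e+\rho)/\rho\le4k^2$. Next, $kP/M\le k<P$, so \eqref{eq:ell} gives $\ell=O(\ln P)$. Because $M\ge P$, it follows that
\[
(1+\ln P)L=O(k\ln^2P)=O(k\sqrt M)\le cM+O(k^2/c).
\]
Altogether $HL\le16cM+O(k^2/c)$. By \eqref{eq:capL}, we have $D_H\le(r+2\eta)M+O_\eta(k^2)$ except with probability $e^{-2L}$.

It remains to bound $D-D_H$. We have $q=HP/M\ge e^2+\rho/\ell^2$. The ratio $\ln(e^2+\rho/\ell^2)/\ell$ is positive and continuous for $\rho\ge0$, and it tends to $1$ as $\rho\to\infty$. Thus $\ln q\ge c_1\ell$ for an absolute constant $c_1>0$. Lemma \ref{lem:excess} with $z=3k/c_1$ gives $D-D_H=O(k^2)$ except with probability $e^{1-3L}\le e^{-2L}$. The total failure probability is at most $2e^{-2L}\le\eps$. Replacing $\eta$ by $\eta/2$ completes the proof.
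\end{proof}

For the lower bound we use that, for $P\ge2$ and integers $1\le a\le n$,
\begin{equation}\label{eq:bin}
\Pr[\Bin(n,1/P)\ge a]\ge\binom naP^{-a}(1-1/P)^n\ge\left(\frac n{aP}\right)^ae^{-2n/P}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:quant}(b)]
Suppose first that $k\min\{k,P\}\ge256M$, so that $k\ge16$ and $kP\ge256M$. Let $a=\lceil k/4\rceil\le k/2$. Since $a\le k\le L$, we have $a\ln(aP/M)\le(k/2)\ln(e+PL/M)\le L/2$. Also $2M/P\le L/128$. By \eqref{eq:bin}, bin $1$ receives at least $a$ tosses with probability greater than $e^{-L}$.

When it does, Lemma \ref{lem:greedy} with $m=0$ shows that $\tau\ge k/8$ or $y\ge k/8$. In the first case $D\ge kP/8-2M\ge kP/16$. In the second case $D\ge\binom y2\ge k^2/256$. Either way, $D\ge k\min\{k,P\}/256\ge M$, as required.

Now suppose that $k\min\{k,P\}<256M$. It is enough to show that $D\ge M/16$ with probability at least an absolute constant. Call a step \emph{full} if all $P$ balls are in the bins after its tosses. Step $1$ is full because $M\ge P$, and so is every step before $\tau$. At least $M/2$ tosses therefore occur in full steps. The tosses of a full step $t$ have conditional expected delays $n_{t-1}/P,\dots,(P-1)/P$, whose average is at least $(P-1)/(2P)\ge1/4$. Hence $\E[D]\ge M/8$. On the other hand, \eqref{eq:kq} and $M\ge P$ imply $\E[D^2]=O(M^2)$. The Paley--Zygmund inequality gives
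\[
\Pr\big[D\ge\E[D]/2\big]\ge\frac{\E[D]^2}{4\,\E[D^2]}=\Omega(1).\qedhere
\]
\end{proof}

\section{The Exact Exponent for Short Games}\label{sec:short}

When $M\ll P^2$, the cap can be placed so that the bounds of the previous section lose only lower-order terms in the exponent.

\SHORT*

\begin{proof}
Let $R=P/\sqrt M$. Then $R\to\infty$, and eventually $R\le\sqrt P$. The claimed exponent is $\sqrt{2(d-r)M}\ln R$.

\medskip\noindent\textbf{The upper bound.}
Take $H=\lceil\sqrt M/\ln^2R\rceil$. For large $P$ we have $H\ge\sqrt P/\ln^2P\ge\ln P$ and $q=HP/M\ge R/\ln^2R\ge e^2$. Fix $\delta>0$ with $\beta\delta<d-r$. If $D\ge dM$, then either $D_H\ge(r+\beta\delta)M$ or $D-D_H\ge(d-r-\beta\delta)M$. Lemmas \ref{lem:cap} and \ref{lem:excess} therefore give
\[
p(d)\le\exp\left(-\Omega_\delta(\sqrt M\ln^2R)\right)+\exp\left(-(1-o(1))\sqrt{2(d-r-\beta\delta)M}\,\ln R\right).
\]
The first term is negligible, and $\delta$ can be arbitrarily small.

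\medskip\noindent\textbf{The lower bound.}
Let the player be greedy. Fix a small $\gamma>0$, and set
\[
m=\lfloor(1-\gamma)M\rfloor,\qquad a=\left\lceil\sqrt{2(d-r+5\gamma)M}\,\right\rceil.
\]
Let $\mathcal E_1$ be the event that $P\tau(m)\ge(1+r-4\gamma)M$. It has probability $1-o(1)$ by Lemma \ref{lem:pace}, since $2(1+r)<4$. Let $\mathcal E_2$ be the event that at least $a$ of the last $M-m$ tosses land in bin $1$. These events depend on disjoint sets of tosses, so they are independent. We have $aP/(M-m)=\Theta_\gamma(R)$ and $M/P=o(a)$, so \eqref{eq:bin} gives $\Pr[\mathcal E_2]\ge\exp(-(1+o(1))\,a\ln R)$.

Suppose that both events occur. If $P(\tau-1)-M\ge dM$, then $D\ge dM$ by Lemma \ref{lem:greedy}. Otherwise $\tau=O(M/P)=o(a)$. The same lemma then gives $y\ge(1-o(1))a$ and
\[
D\ge(r-4\gamma)M-P+(1-o(1))(d-r+5\gamma)M\ge dM
\]
for large $P$. Letting $\gamma\to0$ completes the proof.
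\end{proof}

\section{The Exact Exponent for Long Games}\label{sec:long}

In a long game, one bin can hold a constant fraction of the balls for many steps, and capping the delay no longer gives the right constant. This section uses a different argument to prove the last two results.

\LONG*

\CONST*

\subsection{An Upper Bound from Two Potentials}

Both upper bounds follow from an estimate on the moment generating function. For $\theta>0$, define
\[
\Lambda(\theta)=\max\{r\theta,\ e^\theta-1-\theta\}.
\]
The two expressions agree at $\theta_*$, and the second is larger for $\theta>\theta_*$.

\begin{lemma}\label{lem:mgf}
For each $\theta>0$ there is a constant $C_\theta$ such that, for all $P\ge2$, all $M\ge1$ and every strategy,
\[
\E\left[e^{\theta D/P}\right]\le\exp\left(\left(\Lambda(\theta)+C_\theta\frac{\ln P}P\right)\frac MP\right).
\]
\end{lemma}

\begin{proof}
In this proof, $C$ denotes a constant that depends only on $\theta$ and may change from line to line. Let $\kappa=\beta\theta$ and $\Lambda=\Lambda(\theta)$. For a load vector $x$ with at most $P$ balls, define
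\[
V(x)=\exp\left(\frac\kappa P\sum_i\binom{x_i+1}2\right),\qquad W(x)=\sum_i\left(e^{\theta x_i}-1\right),\qquad U(x)=V(x)+\frac{W(x)}{P^2}.
\]
The potential $V$ will account for the first term of $\Lambda$, and $W$ for the second. Each has an error term, which the other will absorb.

Consider a step that starts from $x$, with $\nu P$ balls in the bins and maximum load $h$, and that makes $\lambda P$ tosses. Thus $\lambda+\nu\le1$. If $z_i$ tosses land in bin $i$, the new loads are $x_i'=\max\{x_i+z_i-1,0\}$. Until the last part of the proof, expectations refer to this step only.

\medskip\noindent\textbf{The change in $V$.}
Let $G_i=x_iz_i+\binom{z_i}2$. Then $\binom{x_i'+1}2=\binom{x_i+z_i}2=\binom{x_i+1}2-x_i+G_i$, so
\[
V(x')=V(x)\,e^{-\kappa\nu}\prod_ie^{\kappa G_i/P}.
\]
Multinomial counts are negatively associated \cite{JP}, which implies $\E[\prod_if_i(z_i)]\le\prod_i\E[f_i(z_i)]$ for nonnegative nondecreasing functions $f_i$. We may therefore bound each factor separately.

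We have $G_i\le(1+x_i)z_i^2$, and also $G_i\le Pz_i$ because $x_i+z_i\le P$. Moreover, $\Pr[z_i=a]\le\lambda^a/a!\le\lambda/a!$ for $a\ge1$, so $\E[z_i^4e^{\kappa z_i}]\le C\lambda$. Using $e^v\le1+v+v^2e^v$ for $v\ge0$, we get
\[
\E\left[e^{\kappa G_i/P}\right]\le1+\frac{\kappa\,\E[G_i]}P+\frac{C\lambda(1+x_i)^2}{P^2}.
\]
Now $\sum_i\E[G_i]\le P(\lambda\nu+\lambda^2/2)$ and $\sum_i(1+x_i)^2\le2P(1+h)$. Lemma \ref{lem:key} says that $\kappa(\lambda\nu+\lambda^2/2-\nu)\le\theta(r\lambda-\nu)$. Hence
\begin{equation}\label{eq:V}
\E[V(x')]\le V(x)\exp\left(r\theta\lambda-\theta\nu+\frac{C\lambda(1+h)}P\right).
\end{equation}

\medskip\noindent\textbf{The change in $W$.}
Let $\phi=\E[e^{\theta z_i}]$, so that $1\le\phi\le\exp(\lambda(e^\theta-1))$ and $\phi-1\le C\lambda$. For every bin,
\[
\E\left[e^{\theta x_i'}-1\right]\le e^{-\theta}\phi\left(e^{\theta x_i}-1\right)+(\phi-1).
\]
This follows from $x_i'=x_i+z_i-1$ if $x_i\ge1$, and from $x_i'\le z_i$ if $x_i=0$. Summing over the bins and using $e^{-\theta}\le e^{-\theta(\lambda+\nu)}$ gives
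\begin{equation}\label{eq:W}
\E[W(x')]\le W(x)\exp\left((e^\theta-1-\theta)\lambda-\theta\nu\right)+C\lambda P.
\end{equation}

\medskip\noindent\textbf{Absorbing the errors.}
Since $V(x)\ge1$ and $\lambda(1+h)/P\le2$, inequalities \eqref{eq:V} and \eqref{eq:W} combine to give
\begin{equation}\label{eq:U}
e^{\theta\nu-\Lambda\lambda}\,\E[U(x')]\le U(x)+\frac{C\lambda}P(1+h)V(x).
\end{equation}
We claim that $(1+h)V(x)\le C(\ln P)\,U(x)$. This is clear if $h\le(12/\theta)\ln P$. For larger $h$, we use $\sum_i\binom{x_i+1}2\le P(h+1)/2$ and the fact that $\beta/2<2/3$. They give $V(x)\le e^{2\theta(h+1)/3}$, and since $e^{\theta h/6}\ge P^2$,
\[
(1+h)V(x)\le Ce^{5\theta h/6}\le\frac{Ce^{\theta h}}{P^2}\le\frac{CW(x)}{P^2}\le CU(x).
\]
This proves the claim. Substituting it into \eqref{eq:U}, we obtain
\begin{equation}\label{eq:step}
\E[U(x')]\le e^{\Lambda'\lambda-\theta\nu}\,U(x),\qquad\text{where }\Lambda'=\Lambda+C\frac{\ln P}P.
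\end{equation}

\medskip\noindent\textbf{The supermartingale.}
The player chooses $j_t$ before seeing the tosses of step $t$. Thus \eqref{eq:step} shows that
\[
\Psi_t=U(x(t))\exp\left(\frac1P\sum_{u=1}^t\left(\theta n_{u-1}-\Lambda'j_u\right)\right)
\]
is a supermartingale, which we hold constant after the game ends. The empty configuration has $U=1$, and the game is over by step $M$. Therefore $\Psi_0=1$ and $\Psi_M=\exp((\theta D-\Lambda'M)/P)$. The lemma follows from $\E[\Psi_M]\le1$.
\end{proof}

\subsection{A Matching Lower Bound}

Let $J(d)=(1+d)\ln(1+d)-d$. Since $\ln(1+d_*)=\theta_*$ and $d_*=(1+r)\theta_*$, we have
\begin{equation}\label{eq:J}
J(d_*)=\theta_*(d_*-r),
\end{equation}
so the two formulas for $I$ agree at $d_*$. We also need a sharper version of \eqref{eq:bin}. Suppose that $P\to\infty$, $n\gg P$, and $a=(1+v+o(1))\,n/P$ is an integer, where $v>0$ is fixed. Then Stirling's formula gives
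\begin{equation}\label{eq:bin2}
\Pr[\Bin(n,1/P)\ge a]\ge\frac{((n-a)/P)^a}{a!}\,(1-1/P)^n=\exp\left(-(J(v)+o(1))\frac nP\right).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:long}]
By Lemma \ref{lem:mgf} and Markov's inequality, for every $\theta>0$,
\[
p(d)\le\exp\left(-\left(\theta d-\Lambda(\theta)-C_\theta\frac{\ln P}P\right)\frac MP\right).
\]
Take $\theta=\theta_*$ if $d\le d_*$, and $\theta=\ln(1+d)$ otherwise. In both cases $\theta d-\Lambda(\theta)=I(d)$, which proves the upper bound.

For the lower bound, let the player be greedy and assume that $M\gg P^2$. Define
\[
d'=\max\{d,d_*\},\qquad\alpha=\frac{d-r}{d'-r}\in(0,1].
\]
Then $(1-\alpha)(1+r)+\alpha(1+d')=1+d$, and $\alpha J(d')=I(d)$ by \eqref{eq:J}. We will let the first $1-\alpha$ fraction of the tosses behave typically, and overload bin $1$ with the rest. Fix a small $\gamma>0$, and set
\[
m=\lfloor(1-\alpha)M\rfloor,\qquad a=\left\lceil\big(\alpha(1+d')+2\gamma\big)\frac MP\right\rceil.
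\]
Let $\mathcal E_1$ be the event that $P\tau(m)\ge(1-\gamma)(1+r)m$. It is certain if $\alpha=1$, and otherwise it has probability $1-o(1)$ by Lemma \ref{lem:pace}. Let $\mathcal E_2$ be the event that at least $a$ of the last $M-m$ tosses land in bin $1$. The two events are independent, so \eqref{eq:bin2} gives
\[
\Pr[\mathcal E_1\cap\mathcal E_2]\ge\exp\left(-\big(\alpha J(d'+2\gamma/\alpha)+o(1)\big)\frac MP\right).
\]

Suppose that both occur. Bin $1$ never holds more than $P$ balls, so Lemma \ref{lem:greedy} gives $\tau\ge\tau(m)+a-P$. It then gives
\[
D\ge P\tau(m)+Pa-P^2-P-M\ge dM+(1-r)\gamma M-P^2-P-2.
\]
This is at least $dM$ for large $P$, because $M\gg P^2$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The bound is Markov's inequality applied to Lemma \ref{lem:mgf} at $\theta=\theta_*$, where $\Lambda(\theta_*)=r\theta_*$.

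Suppose that a bound of $(r+o(1))M+bP\ln\eps^{-1}$ held for some $0<b<1/\theta_*$. Since $I(1)=\theta_*(1-r)$, we can pick $\sigma$ with $I(1)<\sigma<(1-r)/b$. Take $M=P^3$ and $\eps=e^{-\sigma M/P}$. For large $P$ the supposed bound is less than $M$, so $p(1)\le e^{-\sigma M/P}$. This contradicts Theorem \ref{thm:long}.
\end{proof}

\subsection{Why Ranges and Means Are Not Enough}\label{sec:why}

Consider $M$ independent variables, each equal to $P$ with probability $1/P$ and to $0$ otherwise. They satisfy the two hypotheses that \cite{KQ} verifies for the delays. Their sum is $P\cdot\Bin(M,1/P)$, and by \eqref{eq:bin2} it attains the exponent in \eqref{eq:kq} whenever $P\to\infty$ and $M\gg P$. No inequality based only on those hypotheses can improve that exponent.

The game differs from this example in two ways. First, a delay of order $P$ requires a pile of order $P$ balls, and building that pile is itself unlikely. This cost is what changes the order of the exponent when $M\ll P^2$. Second, a pile loses a ball in every step. A greedy player accumulates delay $dM$ by playing for about $(1+d)M/P$ steps, so a pile that lasts throughout must be hit at $1+d$ times the usual rate. This is why the rate for large $d$ is $d\ln d-d+1$ with $d$ replaced by $1+d$.

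\begin{remark}
When $M=\Theta(P^2)$, building a pile and sustaining it have costs of the same order. For fixed $d>1/\sqrt2$, Theorem \ref{thm:long} gives $p(d)\le e^{-\Omega(P)}$. Conversely, by Lemma \ref{lem:greedy}, the greedy player has $D\ge dM$ whenever bin $1$ receives at least $(1+d)M/P+P+1$ tosses, and \eqref{eq:bin} shows that this has probability at least $e^{-O(P)}$. Thus $-\ln p(d)=\Theta(P)$. Finding the constant in this range remains open.
\end{remark}

\end{document}
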